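# Risk-Averse Multi-Armed Bandits without Tail Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zimin, Ibsen-Jensen and Chatterjee obtained logarithmic regret for every continuous function of the mean and the variance, provided that the arms take values in $[0,1]$. We determine for which functions this proviso can be dropped. For them, one algorithm handles all arms of finite variance, with a finite-time bound and the optimal asymptotic constant. For all other functions logarithmic regret is impossible, even for finitely supported arms.

## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly samples one of several unknown loss distributions and competes with the best of them. Logarithmic regret bounds normally require the learner to know something about the tails, such as a range or a moment bound. When arms are ranked by their means, this knowledge is necessary. A rare and very large gain can make any arm the best one, so logarithmic regret fails already for bounded arms of unknown range [2, 15].

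A risk-averse learner ranks arms differently. Sani et al. [23] studied the mean-variance criterion. Zimin, Ibsen-Jensen and Chatterjee [24] allowed an arbitrary function $f$ of the mean $x$ and the variance $y$. They proved logarithmic regret for continuous $f$ and arms on $[0,1]$, and left lower bounds open. We ask how far their theorem extends when nothing is known about the tails. A rare gain also inflates the variance, so a sufficiently risk-averse learner has no reason to search for one.

Two examples show that the answer depends finely on $f$. (1) For $f=x+\lambda\sqrt y$ with $\lambda>0$, a motivating example of [24], logarithmic regret is possible on all arms of finite variance. (2) For $f=x+\lambda y^\gamma$ with $0<\gamma<1/2$, it is impossible however large $\lambda$ is.

We prove the following.

1. Logarithmic regret without tail assumptions is possible **if and only if** $f$ is nondecreasing in $y$ and $\sqrt y=O(1+|x|)$ on every sublevel set below $\sup f$.
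2. In that case a single algorithm has a finite-time bound with a universal constant and is asymptotically optimal on every instance.
3. For $x+\lambda\sqrt y$, the same algorithm attains the minimax rate under every moment condition of order $p>2$, up to logarithms, knowing neither $p$ nor the scale.
4. For continuous semialgebraic $f$, among algorithms with a polynomial worst-case guarantee, the dichotomy is between logarithmic and polynomial regret on a fixed instance.

*Other related works.* General risk criteria are treated in [8, 9]. Chang [9] gives asymptotic optimality for sub-Gaussian arms with bounded density and lists heavy tails as open. Distribution-oblivious risk-aware algorithms for best arm identification appear in [17]. For the mean, the price of an unknown range or moment bound is determined in [15, 13], while [19, 11] avoid it by restricting the arms. Also for the mean, [14] builds scale-free policies from empirical likelihood, and [22] characterizes the classes of arms that admit an asymptotically optimal policy. We leave the arms unrestricted and characterize the objective.

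The closest positive result is that of Honda and Takemura [16] for rewards bounded on one side. Our index follows the KL-based indices of [7, 1], and we take its calibration by a mixture martingale from [1]. Hiding mass far away goes back to Bahadur and Savage [4], and our negative results extend its use in [2, 15]. Donoho [12] observed that one-sided confidence bounds can survive such perturbations.

*Organization.* Section 2 sets up the problem. Sections 3.1 and 3.2 give the positive and negative results, and Section 4 lists open questions. All proofs are in Section 5.

## 2 The problem

Let $\mathcal L_2$ be the set of all distributions on $\mathbb R$ with finite variance. For $\nu\in\mathcal L_2$, let $\theta(\nu)\in D=\mathbb R\times[0,\infty)$ be its mean and variance. A risk measure is a function $f:D\to\mathbb R$, and we write $f(\nu)=f(\theta(\nu))$. **Throughout, $f$ is lower semicontinuous and its range is an interval.** Every continuous function qualifies.

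There are $K\ge2$ arms $\nu_i\in\mathcal L_2$, with means $\mu_i$, variances $\sigma_i^2$ and independent samples $X_{i,1},X_{i,2},\dots$. An algorithm knows $f$ and the horizon $n$, and may randomize. Let $T_i(t)$ count the pulls of arm $i$ up to time $t$. Fix an arm $i^\star$ of least risk $f^\star$ and put $\Delta_i=f(\nu_i)-f^\star$. As in [24], the regret is
$$\mathcal R_n=\sum_i\Delta_iT_i(n).$$
An algorithm is *consistent* on a class of distributions if $\mathbb E\mathcal R_n=o(n^a)$ for every $a>0$ whenever all arms belong to that class.

**Definition 1.** The function $f$ is *cautious* if

- **(C1)** $f(x,y)$ is nondecreasing in $y$, and
- **(C2)** for every $c<\sup f$ there is $C_c\ge1$ such that $f(x,y)\le c$ implies $\sqrt y\le C_c(1+|x|)$.

The examples of [24] are classified as follows, with $\lambda,\gamma,v>0$.

1. **Standard Bandit:** $f=x$ is not cautious.
2. **Variance Minimization:** $f=y$ is cautious.
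3. **Mean-variance Bandit:** $f=x+\lambda y^\gamma$ is cautious exactly when $\gamma\ge1/2$.
4. **Threshold Variance:** the version with a closed constraint, $f=\min(x,1)$ for $y\le v$ and $f=1$ otherwise, is cautious.
5. **Log-Exponential Risk:** $f=x+\frac\lambda2x^2+\frac\lambda2y$ is cautious.

Let $h(\nu,\nu')=\|\sqrt{d\nu}-\sqrt{d\nu'}\|_2$ be the Hellinger distance, so that $h^2\le\min(2,\mathrm{KL})$. For a suboptimal arm, define
$$H_i=\inf\{h^2(\nu_i,\nu'):f(\nu')\le f^\star+\Delta_i/2\},\qquad I_i=\inf\{\mathrm{KL}(\nu_i,\nu'):f(\nu')<f^\star\}.$$
Here $\nu'$ ranges over all of $\mathcal L_2$ and $\inf\emptyset=\infty$. Note that $H_i\le\min(2,I_i)$.

## 3 Our Results

We treat cautious functions first, and then show that logarithmic regret fails for every other function.

### 3.1 Cautious functions

Distributions that are hard to tell apart can have very different means and variances. However, the variance of a given distribution cannot drop by much, and its mean can move only if the variance grows much more.

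**Lemma 1.** *Let $\theta(\nu)=(\mu,\sigma^2)$, $\theta(\nu')=(\mu',\sigma'^2)$ and $h=h(\nu,\nu')\le1/2$. Then*
$$|\mu-\mu'|\le2h(\sigma+\sigma'),\qquad \sigma-\sigma'\le\omega_\nu(h):=\inf_{b\ge0}\big\{2bh+\|(|X-\mu|-b)_+\|_2\big\},$$
*where $X\sim\nu$. Moreover, $\omega_\nu(h)\to0$ as $h\to0$. If $\|X-\mu\|_p\le M$ for some $p\in(2,\infty]$, then $\omega_\nu(h)\le3Mh^{1-2/p}$.*

Such changes cannot lower a cautious function in the limit.

**Lemma 2.** *Let $f$ be cautious and $w,w_k\ge0$. If $|x_k-x|=o(1+w_k)$ and $\liminf w_k\ge w$, then $\liminf f(x_k,w_k^2)\ge f(x,w^2)$. Consequently, $H_i>0$ for every suboptimal arm.*

The algorithm tests each candidate $\theta\in D$ with quadratics. Let $\mathcal Q_\theta$ be the set of polynomials of degree at most two that are nonnegative on $\mathbb R$ and have expectation $1$ under distributions with parameters $\theta$. Define
$$W_{i,t}(\theta)=\sup_{Q\in\mathcal Q_\theta}\prod_{j=1}^tQ(X_{i,j}),\qquad L_{i,t}(\delta)=\inf\Big\{f(\theta):W_{i,t}(\theta)\le\frac{e(t+1)^2}{\delta}\Big\}.$$
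The empty product is $1$, and the value $-\infty$ is allowed for $L_{i,t}$.

**Lemma 3.** *With probability at least $1-\delta$, we have $L_{i,t}(\delta)\le f(\nu_i)$ for all $t\ge0$.*

> **The $Q$-LCB algorithm.** Put $\ell=\ln(en)$. At each time $t=1,\dots,n$:
>
> 1. Find the arms that minimize $L_{i,T_i(t-1)}(1/n)$.
> 2. Among them, pull one that minimizes $L_{i,T_i(t-1)}(1/\ell)$.

The tie-breaking rule secures the exact constant even when $f$ has plateaus or local minima at the level $f^\star$.

**Theorem 1 (Learning without tail assumptions).** *Let $f$ be cautious, and consider any arms in $\mathcal L_2$. For every $n$, the regret of $Q$-LCB is at most*
$$\sum_{i:\Delta_i>0}\frac{46\,\Delta_i}{H_i}\ln(en),\tag{1}$$
*both in expectation and with probability at least $1-K/n$. Furthermore,*
$$\lim_{n\to\infty}\frac{\mathbb E\mathcal R_n}{\ln n}=\sum_{i:\Delta_i>0}\frac{\Delta_i}{I_i}<\infty.\tag{2}$$
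*No algorithm consistent on $\mathcal L_2$ has a smaller limit inferior on any instance.*

**Efficiency.** We make these bounds explicit in two cases.

1. **Arms that happen to lie in $[0,1]$:** let $f$ be continuous and cautious. Let $\varphi$ be a continuous, strictly increasing $\ell_1$-modulus of continuity of $f$ on $[-3,4]\times[0,1]$. With $C=C_{f^\star+\Delta_i/2}$,
$$\frac1{H_i}\le16C^2+\frac{169\,C^2}{(\varphi^{-1}(\Delta_i/2))^2}.\tag{3}$$
So (1) has the form of Theorem 1 of [24], although the algorithm is not told the range.

2. **The critical function:** let $f=x+\lambda\sqrt y$ with $\lambda>0$. Suppose that $\|X_{i,1}-\mu_i\|_p\le M$ with $p\in(2,\infty]$, and put $\alpha=\frac12-\frac1p$. Then
$$\frac1{H_i}\le4+\frac4{\lambda^2}+\Big(\frac{16\sigma_i}{\Delta_i}\Big)^2+\Big(\frac{12\lambda M}{\Delta_i}\Big)^{1/\alpha}.\tag{4}$$
For bounded arms and small gaps, the coefficient of $\ln n$ is of order $1/\Delta_i$, against $1/\Delta_i^3$ in [24]. When the range is known, this order also follows from the concentration bounds of [21].

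The next theorem shows that the second case is close to optimal.

**Theorem 2 (Adaptation).** *Let $f=x+\lambda\sqrt y$ with $\lambda>0$. Let $\mathcal P_{p,M}$ be the class of distributions with $\|X-\mathbb EX\|_p\le M$, and let $\alpha=\frac12-\frac1p$. There are universal constants $c_0,C_0>0$ with the following properties.*

*(a) For all $p\in(2,\infty]$, $M>0$ and arms in $\mathcal P_{p,M}$, $Q$-LCB satisfies*
$$\mathbb E\mathcal R_n\le C_0\Big(M\sqrt{Kn\ell}+\lambda Mn\Big(\frac{K\ell}n\Big)^{\alpha}+(1+\lambda^{-2})\,\ell\sum_i\Delta_i\Big).$$

*(b) Let $p\in[2,\infty]$ and $n\ge K$. For every algorithm, even one that knows $p$ and $M$, there are arms in $\mathcal P_{p,M}$ with*
$$\mathbb E\mathcal R_n\ge c_0\big(M\sqrt{Kn}+\lambda Mn(K/n)^\alpha\big).$$

*(c) Every suboptimal arm has $I_i\le\ln(1+\lambda^2)$, with equality if $\nu_i([f^\star,\infty))=1$.*

By (c), an algorithm consistent on $\mathcal L_2$ asymptotically pulls every arm at least $\lambda^{-2}\ln n$ times, however large its gap. So the factor $\lambda^{-2}$ in (a) is necessary. By (b) with $p=2$, there is no sublinear bound uniform over arms of bounded variance. The tails must enter the bound, although the algorithm need not know them.

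### 3.2 All other functions

**Example 1.** Let $f=x+\lambda y^\gamma$, and take two arms with constant losses $0$ and $1$. Modify the second arm so that it returns $1-b$ with probability $\varepsilon$. Its risk becomes
$$1-\varepsilon b+\lambda(\varepsilon(1-\varepsilon))^\gamma b^{2\gamma}.$$
If $\gamma<1/2$, this is negative for large $b$, no matter how small $\varepsilon$ is. If $\gamma=1/2$, it can be negative only when $\varepsilon>\lambda^2/(1+\lambda^2)$, and a modification of that size is quickly detected.

Every failure of (C1) or (C2) can be exploited in a similar way.

**Theorem 3 (Lower bound).** *Suppose that $f$ is not cautious. For every $K\ge2$ there is an instance, with each arm supported on at most two points, on which every algorithm consistent on finitely supported distributions has $\mathbb E\mathcal R_n/\ln n\to\infty$.*

Theorems 1 and 3 give the characterization.

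**Corollary 1.** *For each $K\ge2$ the following are equivalent.*

1. *The function $f$ is cautious.*
2. *Some algorithm has $\mathbb E\mathcal R_n=O(\ln n)$ on every instance with finite variances.*
3. *Some algorithm has $\mathbb E\mathcal R_n=O(\ln n)$ on every instance with finite supports.*

A logarithmic bound that fails with probability $O(1/n)$ implies one in expectation. Hence Theorem 3 also excludes high-probability bounds of the form used in [24].

For the mean, consistency alone allows rates arbitrarily close to $\ln n$ [2]. The gap widens once we ask for some worst-case control. Say that an algorithm has a *polynomial guarantee* if, for some $a,b,C>0$,
$$\mathbb E\mathcal R_n\le CB^bn^{1-a}\quad\text{for all }n,\text{ all }B\ge1\text{ and all arms supported on }[-B,B].$$
The algorithm is not given $B$. A function is *semialgebraic* if its graph is a finite Boolean combination of sets defined by polynomial inequalities. All continuous examples in Section 2 are semialgebraic when $\gamma$ is rational.

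**Theorem 4 (Logarithmic or polynomial).** *Fix $K\ge2$ and let $f$ be continuous and semialgebraic. If $f$ is cautious, then $Q$-LCB has a polynomial guarantee, in addition to (2). Otherwise, every algorithm with a polynomial guarantee has $\mathbb E\mathcal R_n=\Omega(n^\kappa)$, for some $\kappa>0$, on the fixed instance of Theorem 3.*

## 4 Conclusion and discussion

For functions of the mean and the variance, risk aversion in the sense of Definition 1 is exactly what replaces knowledge of the tails. The measure $x+\lambda\sqrt y$ lies on the boundary of this class and still permits adaptation to unknown moments. The corresponding adaptation is impossible for the mean [13].

We did not optimize the numerical constants, and a logarithmic gap remains between parts (a) and (b) of Theorem 2. Computing the index requires a two-dimensional minimization that need not be convex, and we make no claim about its running time. It would also be interesting to find an equally explicit criterion for functions of four or more moments.

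## 5 Proofs

*Proof (Lemma 1).* Let $g,g'$ be densities of $\nu,\nu'$ with respect to a common measure. By Cauchy–Schwarz,
$$|\mu-\mu'|=\Big|\int(u-\mu)(\sqrt g+\sqrt{g'})(\sqrt g-\sqrt{g'})\Big|\le h(\sigma+\sigma'+|\mu-\mu'|),$$
which gives the first bound.

Let $\psi$ be the projection onto $[\mu-b,\mu+b]$ and $a=\int\psi\,d\nu'$. Then $|\psi-a|\le2b$. Also $\|(\psi-a)\sqrt{g'}\|_2\le\sigma'$, because $\psi$ is $1$-Lipschitz. Hence
$$\sigma\le\|X-a\|_2\le\|X-\psi(X)\|_2+\|(\psi-a)\sqrt g\|_2\le\|(|X-\mu|-b)_+\|_2+\sigma'+2bh.$$
The first term on the right vanishes as $b\to\infty$, so $\omega_\nu(h)\to0$. For finite $p$ that term is at most $M^{p/2}b^{1-p/2}$, and we take $b=Mh^{-2/p}$. For $p=\infty$ we take $b=M$. ∎

*Proof (Lemma 2).* Suppose that $f(x_k,w_k^2)\le c<f(x,w^2)$ along a subsequence. By (C2),
$$w_k\le C_c\big(1+|x|+o(1+w_k)\big),$$
so $w_k$ is bounded and $x_k\to x$. Along a further subsequence, $w_k\to w'\ge w$. Lower semicontinuity and (C1) give $c\ge f(x,w'^2)\ge f(x,w^2)$, a contradiction.

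If $h(\nu_i,\nu'_k)\to0$, then by Lemma 1 the means and standard deviations of $\nu_k'$ satisfy the hypothesis with $(x,w)=(\mu_i,\sigma_i)$. Thus $\liminf f(\nu'_k)\ge f(\nu_i)$, which shows that $H_i>0$. ∎

For $\theta=(x,y)$ with $y>0$, put $z(u)=(1,(u-x)/\sqrt y)^\top$. Then
$$\mathcal Q_\theta=\{z^\top Sz:\ S\succeq0,\ \operatorname{tr}S=1\},\tag{5}$$
which is a two-dimensional disc. For $y=0$, the set $\mathcal Q_\theta$ contains $1+b(u-x)^2$ for all $b\ge0$. In that case $W_{i,t}(\theta)$ is $1$ if all samples equal $x$, and is infinite otherwise. It follows that the sublevel sets of $W_{i,t}$, as a function of $\theta$ and the sample, are $\sigma$-compact. So are the sets $\{f<c\}$ and $\{f\le c\}$, and therefore the indices are measurable.

*Proof (Lemma 3).* Let $\theta=\theta(\nu_i)$. If $\sigma_i=0$, then $W_{i,t}(\theta)=1$ almost surely. Otherwise, let $Z_t$ be the average of $\prod_{j\le t}Q(X_{i,j})$ over the uniform distribution on the disc (5). This is a nonnegative martingale with $Z_0=1$.

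We use the shrinking argument of [5]. If $Q^*$ attains $W_{i,t}(\theta)$, then the set $\frac t{t+1}Q^*+\frac1{t+1}\mathcal Q_\theta$ has measure $(t+1)^{-2}$. On this set the product is at least $W_{i,t}(\theta)/e$. Hence $W_{i,t}(\theta)\le e(t+1)^2Z_t$. By Ville's inequality, $\sup_tZ_t\le1/\delta$ with probability at least $1-\delta$. ∎

Theorem 1 needs two more lemmas. For $X\sim\nu\in\mathcal L_2$ and $s\in(0,1]$, define
$$J_s(\theta)=\sup_{Q\in\mathcal Q_\theta}-\frac1s\ln\mathbb E\,Q(X)^{-s}.$$
The first lemma shows that good test polynomials exist. It rests on the duality between test variables and divergences (see [18]), which we prove directly in the form needed.

**Lemma 4.** *Let $A\subseteq D$. Let $H$ and $I$ be the infima of $h^2(\nu,\nu')$ and $\mathrm{KL}(\nu,\nu')$ over $\theta(\nu')\in A$. Then*
$$\inf_AJ_1\ge H\qquad\text{and}\qquad\liminf_{s\to0}\inf_AJ_s\ge I.$$

*Proof.* For $\theta=(x,0)\in A$, the polynomials $1+b(u-x)^2$ give $J_s(\theta)\ge-\frac1s\ln\nu(\{x\})$. At $s=1$ this is at least $h^2(\nu,\delta_x)$. If $\nu$ is a point mass, it equals $\mathrm{KL}(\nu,\delta_x)$. Otherwise it tends to infinity uniformly in $x$ as $s\to0$. So we need only consider $\theta\in A$ with $y>0$.

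By compactness and Fatou's lemma, some $Q\in\mathcal Q_\theta$ minimizes $\mathbb EQ^{-s}$. Its value $r$ lies in $(0,1]$. For $Q'\in\mathcal Q_\theta$, differentiate along the segment from $Q$ to $Q'$. The difference quotients are monotone by convexity, so monotone convergence gives
$$\mathbb E[Q'Q^{-1-s}]\le r.\tag{6}$$
Taking $Q'=1$ and using Jensen's inequality shows that $\mathbb E[1/Q]\le1$.

Let $d\tilde\nu=r^{-1}Q^{-1-s}d\nu$. By (5) and (6), $\Gamma=\int zz^\top d\tilde\nu\preceq\mathrm{Id}$. For $\varepsilon\in(0,1)$ the matrix $\mathrm{Id}-(1-\varepsilon)\Gamma$ is positive definite. It therefore equals $\int zz^\top d\rho$ for a positive measure $\rho$ on two points, obtained by matching mass, mean and variance. Thus $\nu'=(1-\varepsilon)\tilde\nu+\rho$ is a probability distribution with $\theta(\nu')=\theta$.

For $s=1$ we obtain
$$e^{-H/2}\ge1-\tfrac12h^2(\nu,\nu')=\int\sqrt{d\nu\,d\nu'}\ge\sqrt{(1-\varepsilon)r}.$$
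Letting $\varepsilon\to0$ proves the first claim. For general $s$, we have $d\nu/d\nu'\le Q^{1+s}/(1-\varepsilon)$, and hence
$$(1+s)\,\mathbb E\ln Q\ge I.\tag{7}$$
If $\nu$ is a point mass, then $J_s(\theta)=\mathbb E\ln Q$ and the second claim follows.

Otherwise, take any $s_k\to0$ and $\theta_k\in A$, with minimizers $Q_k$. It suffices to find a subsequence along which $\liminf J_{s_k}(\theta_k)\ge I$. We can choose a subsequence such that $Q_k\to Q_\infty$ pointwise in $[0,\infty]$ and one of the following holds.

- The coefficients of $Q_k$ are bounded.
- $Q_\infty=\infty$ except at one point at most. This happens when the coefficients diverge, since the normalized polynomials then converge along a subsequence to a nonzero nonnegative quadratic.

By Fatou's lemma, $\mathbb E[1/Q_\infty]\le1$. In both cases $\mathbb E\ln Q_\infty\ge I$. In the first case this follows from (7) and the reverse Fatou lemma, and in the second the expectation is infinite.

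Now $J_{s_k}(\theta_k)\ge\mathbb E\psi_k$, where $\psi_k=(1-Q_k^{-s_k})/s_k$. The quantity $(1-q^{-s})/s$ increases to $\ln q$ as $s\downarrow0$. Hence $\liminf\psi_k\ge\ln Q_\infty$, and $\psi_k\ge-2Q_k^{-1/2}$ once $s_k\le1/2$. The negative parts of $\psi_k$ are thus bounded in $L^2$ and uniformly integrable. Fatou's lemma gives $\liminf\mathbb E\psi_k\ge\mathbb E\ln Q_\infty\ge I$. ∎

The second lemma rejects a whole sublevel set at once. The set may be unbounded, yet the cost is only a polynomial factor that does not depend on $f$ or $\nu$.

**Lemma 5.** *Let $A=\{f<c\}$ or $A=\{f\le c\}$, and let $\nu=\nu_i$. Suppose that $0<J\le1/s$ and $J<J_s(\theta)$ for all $\theta\in A$. Then, for $t\ge1$,*
$$\mathbb P\big[\exists\theta\in A:\ W_{i,t}(\theta)\le e(t+1)^2/\delta\big]\le(e(t+1))^{18}\,\delta^{-s}e^{-stJ}.$$

*Proof.* We symmetrize with a long ghost sample, as in [10]. Write $X_j=X_{i,j}$, and put
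$$m=t+1,\qquad N=m^3,\qquad \beta=em^2/\delta,\qquad r=e^{-sJ}\in[1/e,1].$$
Let $\mathcal G$ consist of the functions $g=\lceil mP^{-s}\rceil/m$, where $P\ge1/m$ is a polynomial of degree at most two. They take values in $\{1/m,2/m,\dots,m\}$. Let $E$ be the event in the lemma, and let $E'$ be the event that some $g\in\mathcal G$ satisfies
$$\prod_{j\le t}g(X_j)\ge\beta^{-s}\qquad\text{and}\qquad\frac1N\sum_{j\le N}g(X_j)\le r+\frac6t.\tag{8}$$

Fix $X_1,\dots,X_t$ for which $E$ holds, with witness $\theta$. Choose $Q\in\mathcal Q_\theta$ with $\mathbb EQ^{-s}\le r$, and form $g$ from $P=(tQ+1)/m\in\mathcal Q_\theta$. The first inequality in (8) holds, and
$$\mathbb Eg\le rm/t+1/m\le r+2/t.$$
By Markov's inequality, with probability at least $1/m$ the average of $g$ over $X_{t+1},\dots,X_N$ is at most $(m/t)(r+2/t)\le r+5/t$. The first $t$ samples add at most $tm/N\le1/t$ to the overall average. Hence $\mathbb P[E]\le m\,\mathbb P[E']$.

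Now condition on the multiset $\{X_1,\dots,X_N\}$, whose order is uniformly random. The values of $g$ on it are determined by the fewer than $m^5$ conditions $P(X_j)<(m/k)^{1/s}$, with $j\le N$ and $1\le k<m^2$. Each condition is a half-space for the three coefficients of $P$. Since $d$ half-spaces in $\mathbb R^3$ have at most $(d+1)^3$ membership patterns, there are at most $m^{15}$ value vectors.

Fix a vector with average at most $r+6/t$. By Maclaurin's inequality, the expected product of $t$ of its entries, drawn without replacement, is at most $(r+6/t)^t\le e^{6e}r^t$. Markov's inequality and a union bound give
$$\mathbb P[E]\le m^{16}e^{17}\beta^sr^t.$$
Finally, $\beta^s\le em^2\delta^{-s}$. ∎

For lower bounds we use the Bretagnolle–Huber inequality with the divergence decomposition [20, Theorem 14.2 and Lemma 15.1]. If a second instance differs only in having $\nu'$ in place of $\nu_i$, then every event $F$ determined by the first $n$ rounds satisfies
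$$\mathbb P[F]+\mathbb P'[F^c]\ge\tfrac12\exp\big(-\mathbb ET_i(n)\,\mathrm{KL}(\nu_i,\nu')\big).$$
If $\Delta_i>0$ and $f(\nu')<f^\star$, the choice $F=\{T_i(n)>n/2\}$ gives
$$\frac{\mathbb E\mathcal R_n}{\Delta_i}+\frac{\mathbb E'\mathcal R_n}{f^\star-f(\nu')}\ge\frac n4\exp\big(-\mathbb ET_i(n)\,\mathrm{KL}(\nu_i,\nu')\big).\tag{9}$$

*Proof (Theorem 1).* Fix a suboptimal arm $i$. By Lemma 2, $H_i>0$. Apply Lemmas 4 and 5 with $A=\{f\le f^\star+\Delta_i/2\}$, $s=1$ and $J=H_i/2$. This gives
$$\mathbb P[L_{i,t}(\delta)\le f^\star]\le(e(t+1))^{18}\delta^{-1}e^{-tH_i/2}.\tag{10}$$
Let $t_i=\lceil40\ell/H_i\rceil$. If $t_i\ge n$, then $T_i(n)\le t_i$ trivially. Otherwise, (10) shows that $L_{i,t_i}(1/n)>f^\star$ with probability at least $1-1/n$. By Lemma 3, with probability at least $1-1/n$ we have $L_{i^\star,t}(1/n)\le f^\star$ for all $t$. On these two events, $T_i(n)\le t_i$. A union bound over the arms gives (1) with probability at least $1-K/n$. Also $\mathbb ET_i(n)\le t_i+2\le46\ell/H_i$, since $H_i\le2$.

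For (2), fix $0<J<I_i$ and $\varepsilon>0$, and let $\tau=\lceil(1+\varepsilon)J^{-1}\ln n\rceil$. By Lemma 4, there is $s\le\min(1,1/J)$ such that $J_s>J$ on $\{f<f^\star\}$. Each of the following events has probability tending to one.

- $L_{i,\tau}(1/n)\ge f^\star$. By Lemma 5, this fails with probability at most $(e(\tau+1))^{18}n^{-s\varepsilon}$.
- $L_{i,\tau}(1/\ell)>f^\star$, by (10).
- $L_{i^\star,t}(1/n)\le L_{i^\star,t}(1/\ell)\le f^\star$ for all $t$, by Lemma 3.

On their intersection, the algorithm strictly prefers $i^\star$ to $i$ once $i$ has been pulled $\tau$ times. Therefore
$$\mathbb ET_i(n)\le\tau+o(1)\,t_i+2.$$
Letting $J\uparrow I_i$ and $\varepsilon\downarrow0$ gives $\limsup\mathbb ET_i(n)/\ln n\le1/I_i$.

The converse is the argument of [7]. For a consistent algorithm, the left side of (9) is $o(n^a)$ for every $a>0$. So $\liminf\mathbb ET_i(n)/\ln n\ge1/\mathrm{KL}(\nu_i,\nu')$, and we optimize over $\nu'$. This also applies to $Q$-LCB, which is consistent by (1). ∎

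*Proof (bounds (3) and (4)).* Let $f(\nu')\le f(\nu_i)-\Delta_i/2$, with $\theta(\nu')=(\mu',\sigma'^2)$ and $h=h(\nu_i,\nu')$.

For (3), we may assume that $h\le1/(4C)$. By (C2) and Lemma 1, $\sigma'\le2C+(\sigma_i+\sigma')/2$. Since $\sigma_i\le1/2$, this gives $\sigma_i+\sigma'\le5C$, and so $|\mu_i-\mu'|\le10Ch\le5/2$. Put $w=\min(\sigma_i,\sigma')$. Lemma 1 gives $\sigma_i^2-w^2\le3h$, and (C1) gives $f(\mu',w^2)\le f(\nu')$. Hence $\Delta_i/2\le\varphi(13Ch)$, which proves (3).

For (4), we may assume that $h\le\min(1,\lambda)/2$. By Lemma 1,
$$\frac{\Delta_i}2\le2h(\sigma_i+\sigma')+\lambda(\sigma_i-\sigma')=4h\sigma_i+(\lambda-2h)(\sigma_i-\sigma')\le4h\sigma_i+3\lambda Mh^{2\alpha}.$$
One of the last two terms is at least $\Delta_i/4$, which proves (4). ∎

*Proof (Theorem 2).* (a) Let $d=16M\sqrt{K\ell/n}+12\lambda M(K\ell/n)^\alpha$. Arms with $\Delta_i\le d$ contribute at most $nd$ in total. For the other arms, (4) and $\sigma_i\le M$ give
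$$\frac{\Delta_i}{H_i}\le4(1+\lambda^{-2})\Delta_i+\frac{2nd}{K\ell}.$$
Now use $\mathbb ET_i(n)\le46\ell/H_i$ and sum over the arms.

(b) We use the averaging argument of [3]. Let $\varepsilon=K/(8n)$, and suppose that $\mathrm{KL}(\nu,\nu')\le\varepsilon$ and $f(\nu)-f(\nu')=d>0$. Let $\mathbb E_0$ refer to $K$ copies of $\nu$, and $\mathbb E_i$ to the instance in which arm $i$ is replaced by $\nu'$. By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_i\frac{\mathbb E_iT_i(n)}n\le\frac1K+\frac1K\sum_i\sqrt{\frac{\varepsilon\,\mathbb E_0T_i(n)}2}\le\frac34.$$
So one of these instances has expected regret at least $nd/4$. We apply this to two pairs in $\mathcal P_{p,M}$.

- Let $\nu$ be uniform on $\pm M/2$, and let $\nu'$ give $-M/2$ probability $(1+\sqrt\varepsilon)/2$ and $M/2$ the rest. Then $\mathrm{KL}=-\frac12\ln(1-\varepsilon)\le\varepsilon$. Since $\nu'$ also has the smaller variance, $d\ge M\sqrt\varepsilon/2$.
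- Let $\nu$ and $\nu'$ be symmetric on $\{0,\pm M\varepsilon^{-1/p}\}$, with mass $\varepsilon$ and $\varepsilon/2$ outside $0$ respectively. Then $\mathrm{KL}\le\chi^2\le\varepsilon$ and $d=(1-2^{-1/2})\lambda M\varepsilon^\alpha$.

The larger of the two bounds gives the claim.

(c) For $\nu'=(1-\varepsilon)\nu_i+\varepsilon\delta_{-b}$, we have $\mathrm{KL}(\nu_i,\nu')\le-\ln(1-\varepsilon)$. As $b\to\infty$,
$$f(\nu')/b\to-\varepsilon+\lambda\sqrt{\varepsilon(1-\varepsilon)},$$
which is negative for every $\varepsilon\in(\lambda^2/(1+\lambda^2),1)$. Hence $I_i\le\ln(1+\lambda^2)$.

Conversely, if $f(\nu')<f^\star$, then Cantelli's inequality gives $\nu'([f^\star,\infty))\le1/(1+\lambda^2)$. If $\nu_i$ is concentrated on this half-line, then $\mathrm{KL}(\nu_i,\nu')\ge\ln(1+\lambda^2)$. ∎

*Proof (Theorem 3).* We claim that there are $(x,y)\in D$ and $c<f(x,y)$ such that, for every $r\ge2$, some $(x',y')$ satisfies
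$$f(x',y')\le c\qquad\text{and}\qquad y'\ge y+r(x'-x)^2.\tag{11}$$
If (C1) fails, take $x'=x$ and $y'>y$ with $c=f(x,y')<f(x,y)$. If (C2) fails at the level $c$, take any $(x,y)$ with $f(x,y)>c$. Then (11) is solvable because $y'/(1+|x'|)^2$ is unbounded on $\{f\le c\}$.

Let arm 1 be uniform on $x\pm\sqrt y$. Since the range of $f$ is an interval, we can give all other arms a common distribution, on at most two points, with risk $f^\star\in(c,f(x,y))$.

Given a solution of (11), define $v$ by
$$y'=(1-1/r)\,y+v/r+(r-1)(x'-x)^2.$$
Then $0\le v\le ry'$. Let $\rho$ be uniform on $x+r(x'-x)\pm\sqrt v$, and put $\nu'=(1-1/r)\nu_1+\rho/r$. This distribution is finitely supported, within distance $2\sqrt{ry'}$ of $x$. It satisfies
$$\theta(\nu')=(x',y'),\qquad f^\star-f(\nu')\ge f^\star-c>0,\qquad\mathrm{KL}(\nu_1,\nu')\le-\ln(1-1/r)\le2/r.$$
By (9) and consistency, $\liminf\mathbb ET_1(n)/\ln n\ge r/2$. Since $r$ is arbitrary, the theorem follows. ∎

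*Proof (Theorem 4).* We use two facts from [6, Propositions 2.2.4 and 2.6.1]. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Every real-valued semialgebraic function $g$ on a half-line $(r_1,\infty)$ satisfies $|g(r)|\le r^k$ for some $k$ and all large $r$.

Suppose first that $f$ is not cautious. The infimum of $y'$ over the solutions of (11) is a finite semialgebraic function of $r$. Hence there is $k\ge1$ such that, for large $r$, both instances in the previous proof can be chosen with support in $[-r^k,r^k]$. Take $r=n^{a/(2bk)}$. The polynomial guarantee makes the left side of (9) $O(n^{1-a/2})$, so
$$\exp(-2\,\mathbb ET_1(n)/r)=O(n^{-a/2}).$$
For large $n$ this forces $\mathbb ET_1(n)\ge r$, which proves the claim with $\kappa=a/(2bk)$.

Now let $f$ be cautious. For $r\ge1$, consider the numbers $h\in[0,1/2]$ for which there exist $|x|\le r$, $w\in[0,r]$, $x'\in\mathbb R$ and $w'\ge0$ with
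$$|x-x'|\le2h(w+w'),\qquad w'\ge w-6rh,\qquad f(x',w'^2)\le f(x,w^2)-1/r.$$
Let $\eta(r)$ be their infimum, or $1/2$ if there are none. The function $\eta$ is semialgebraic. It is also positive. Otherwise, take solutions with $h\to0$ along which $(x,w)$ converges. Lemma 2 and the continuity of $f$ then contradict the third inequality.

So there are $k,r_0\ge1$ such that, for all $r\ge r_0$, we have $\eta(r)\ge r^{-k}$ and the oscillation of $f$ on $[-r,r]\times[0,r^2]$ is at most $r^k$. For arms on $[-B,B]$, take $r=r_0Bn^{1/(3k+1)}$. By Lemma 1 with $p=\infty$ and $M=2r$, every arm with $\Delta_i\ge2/r$ has $H_i\ge\eta(r)^2\ge r^{-2k}$. Therefore
$$\mathbb E\mathcal R_n\le\frac{2n}r+46K\ell\,r^{3k}=O\big(B^{3k}\,n^{1-1/(3k+1)}\ln(en)\big),$$
which is a polynomial guarantee. ∎

## References

1. S. Agrawal, S. Juneja, W. M. Koolen. Regret minimization in heavy-tailed bandits. COLT, 2021.
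2. K. Ashutosh, J. Nair, A. Kagrecha, K. Jagannathan. Bandit algorithms: letting go of logarithmic regret for statistical robustness. AISTATS, 2021.
3. P. Auer, N. Cesa-Bianchi, Y. Freund, R. E. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput. 32, 2002.
4. R. R. Bahadur, L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. Ann. Math. Statist. 27, 1956.
5. A. Blum, A. Kalai. Universal portfolios with and without transaction costs. Machine Learning 35, 1999.
6. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
7. A. N. Burnetas, M. N. Katehakis. Optimal adaptive policies for sequential allocation problems. Adv. Appl. Math. 17, 1996.
8. A. Cassel, S. Mannor, A. Zeevi. A general approach to multi-armed bandits under risk criteria. COLT, 2018.
9. J. Q. L. Chang. Asymptotic optimality of Thompson sampling for risk-averse bandits with sub-Gaussian rewards. arXiv:2606.09191, 2026.
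10. L. Devroye. Bounds for the uniform deviation of empirical measures. J. Multivariate Anal. 12, 1982.
11. T. N. Do, H. D. Nguyen. Visible tails: characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140, 2026.
12. D. L. Donoho. One-sided inference about functionals of a density. Ann. Statist. 16, 1988.
13. G. Genalti, A. M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.
14. P. Gupta, A. Sethi, S. Agrawal. Reliable scale-free bandits via empirical likelihood. arXiv:2610.18055, 2026.
15. H. Hadiji, G. Stoltz. Adaptation to the range in $K$-armed bandits. JMLR 24, 2023.
16. J. Honda, A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. JMLR 16, 2015.
17. A. Kagrecha, J. Nair, K. Jagannathan. Distribution oblivious, risk-aware algorithms for multi-armed bandits with unbounded rewards. NeurIPS, 2019.
18. M. Larsson, A. Ramdas, J. Ruf. The numeraire e-variable and reverse information projection. Ann. Statist. 53, 2025.
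19. T. Lattimore. A scale free algorithm for stochastic bandits with bounded kurtosis. NeurIPS, 2017.
20. T. Lattimore, Cs. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
21. A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.
22. A. Ramdas. Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875, 2026.
23. A. Sani, A. Lazaric, R. Munos. Risk-aversion in multi-armed bandits. NeurIPS, 2012.
24. A. Zimin, R. Ibsen-Jensen, K. Chatterjee. Generalized risk-aversion in stochastic multi-armed bandits. arXiv:1405.0833, 2014.
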